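# Personalized Min-Max Problems in Almost-Linear Time: One Network Is Easy, Two Encode Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a personalized min-max problem, every client of a network holds a convex–concave game, and a Laplacian penalty pulls neighboring strategies together. The known optimal methods are designed for high-dimensional local models, and their cost is polynomial in the condition numbers. We ask what the problem costs when the network is large and the local games are small. We show that it can be solved to high accuracy in time almost linear in the size of the network, polynomial in the local dimension $d$, and polylogarithmic in all condition numbers. On average, a client answers $\tilde O(d^4)$ proximal queries. The result covers constrained games and arbitrary strongly monotone local operators, for which no objective function exists. It relies on the two players having the same network. If they weight the edges differently, the problem is as hard as general linear programming, already for $2\times2$ local games.

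## 1 Introduction

Personalized federated learning gives every client its own model and uses a penalty to share information between clients.

**Personalized saddle point problems.** Optimal methods for the mixing penalty were first found for minimization [2, 3]. Borodich et al. [1] introduced the min-max version and gave sliding methods and lower bounds for it. Kovalev and Borodich [4] later developed a general optimal sliding scheme. These complexities do not depend on the dimension, and the lower bounds allow the dimension to grow. One of the motivating examples in [1] is of the opposite kind: a thief and a policeman play a matrix game in each of many connected cities. Here the size of the problem comes from the network.

**Fast algorithms on graphs.** Laplacian systems can be solved in nearly linear time [5], as can their Hermitian block analogues [6]. Nearly linear or almost-linear time also suffices for several convex minimization problems with one scalar per vertex or edge [7, 8]. A second variable can be a real obstacle: two-commodity flow is as hard as linear programming [11]. A personalized game has at least two variables per vertex, and it is not a minimization problem. We therefore ask:

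> *Is a personalized min-max problem with small local games as easy as a Laplacian system, or as hard as a linear program?*

### 1.1 Problem formulation

The problem of [1] is the case $W^x=W^y=\lambda W$ of

$$
\min_X\max_Y\ F(X,Y)=\sum_{m=1}^M f_m(x_m,y_m)+\tfrac12\langle X,W^xX\rangle-\tfrac12\langle Y,W^yY\rangle , \tag{1}
$$

where $X,Y$ have rows $x_m,y_m$. We absorb $\lambda$ into $W$. With $z_m=(x_m,y_m)\in\mathbb R^d$, this case becomes

$$
0\in B_m(z_m)+(Wz)_m,\qquad m=1,\dots,M. \tag{2}
$$

Here $B_m=(\nabla_xf_m,-\nabla_yf_m)$, plus a normal cone if the strategies are constrained. We solve (2) without assuming that $B_m$ comes from a function.

### 1.2 Summary of Contributions

Let $N$ be the number of vertices plus edges of the network.

| Method | Local problems | Operations | Local calls per client |
|---|---|---|---|
| Sliding [1] | min-max | $N\min\{\sqrt{\lambda_{\max}(W)/\mu},\ \sqrt\chi L/\mu\}$ | $\min\{\sqrt{\lambda_{\max}(W)/\mu},\ L/\mu\}$ |
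| Cutting planes [10] | monotone | at least $M^2$ | at least $M$ |
| Dong et al. [9] | minimization | $\mathrm{poly}(N)$ | $1$ on average, if $N=O(M)$ |
| Chen, Peng, Wang [7] | scalar, piecewise quadratic minimization | $N$ | explicit input |
| **This paper** | **monotone** | $\mathbf{N^{1+o(1)}}$ | **1 on average** |

*Table 1. Complexities for fixed $d$, without logarithmic factors. $L$ and $\mu$ are the smoothness and strong monotonicity constants, and $\chi$ is the condition number of $W$. Local calls are proximal in the first and last rows.*

- We solve (2) in almost-linear time (Theorem 2). To our knowledge, no such bound was known for nonlinear min-max problems, even with scalar $x_m$ and $y_m$.
- The method uses a nearly linear number of proximal calls and no function values. It covers the smooth problems of [1] with a gradient oracle, and personalized matrix games (Corollary 1).
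- Two networks that agree spectrally within a factor $\varkappa$ cost an extra factor $\varkappa^2$ (Theorem 3). Two unrelated networks encode linear programming (Theorem 1).

Our method runs at a coordinator that knows $W$ and queries the clients. We count total work, and we do not claim fewer gossip rounds. Appendix C compares our techniques with earlier work.

## 2 Notation and Assumptions

Norms are Euclidean or Frobenius unless marked otherwise. We identify a symmetric matrix with its quadratic form, so $W(z)=\langle z,Wz\rangle$. The bilinear form of a quadratic form $Q$ is $Q(\cdot,\cdot)$.

**Assumption 1.** Each $B_m$ is maximal monotone and $\mu$-strongly monotone: $\langle b-b',z-z'\rangle\ge\mu\|z-z'\|^2$ whenever $b\in B_m(z)$ and $b'\in B_m(z')$.

Then (2) has a unique solution $z^*$. For $0<\varepsilon<1$, an $\varepsilon$-solution is a point with $\|z-z^*\|^2\le\varepsilon$. For constrained games we also use
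$$\mathrm{Gap}(X,Y)=\max_{Y'}F(X,Y')-\min_{X'}F(X',Y).$$

**Communication network.** $W$ is the Laplacian of a connected weighted graph on $M\ge2$ vertices. These are the gossip matrices of [1] whose off-diagonal entries are nonpositive.

**Assumption 2.** We know $U\ge2$ such that the edge weights lie in $[1/U,U]$, $\mu\ge1/U$, and $\|z^*\|\le U$.

Put $R=NdU/\varepsilon$. Our bounds depend on $U$ and $\varepsilon$ only through $\log R$.

**Local oracles.** Given $v$, the proximal oracle of client $m$ returns $(I+B_m)^{-1}v$ up to a requested error $R^{-O(1)}$. Running time counts arithmetic operations, comparisons and square roots on real numbers.

## 3 Lower bounds

We first show why the common network matters. Take a matrix $(a_{ij})$ with $S$ nonzero entries and no zero rows or columns, and a vector $c$, with all entries in $[-1,1]$. Bounded linear programming feasibility, to accuracy $\varepsilon$, amounts to minimizing

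$$
\omega(x)=\sum_i\Big(\sum_ja_{ij}x_j-c_i\Big)_+
$$

over the unit cube with additive error $\varepsilon$. We assume that the program does not split into independent programs.

**Theorem 1.** *In $O(S)$ time one can construct an instance of (1) with the following properties.*

- *There are $S$ clients, each holding a $2\times2$ matrix game.*
- *$W^x$ and $W^y$ are Laplacians of the same connected graph of degree at most $4$, with weights in $\{\Gamma,1/\Gamma\}$, where $\Gamma=8S^3/\varepsilon$.*
- *Any point with $\mathrm{Gap}\le\varepsilon/2$ yields an $\varepsilon$-minimizer of $\omega$ in $O(S)$ time.*

Thus an $N^{1+o(1)}\mathrm{polylog}(R)$ algorithm for two networks would solve all such linear programs in almost-linear time. The proof is in Appendix A.

## 4 Almost-Linear-Time Algorithms

### 4.1 Certificates

Add one auxiliary client whose operator has graph $\{0\}\times\mathbb R^d$. Join it to client 1 by an edge of weight $\sqrt\varepsilon/(3U^2)$. Assumption 1 still holds, and by strong monotonicity the solution moves by at most $\sqrt\varepsilon/3$. From now on $M,W,z^*$ refer to this instance.

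Let $n=2d+2$ and $\delta=R^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. An *atom* of client $m$ is a vector

$$
a(z,b)=(1,z,b,\langle z,b\rangle)\in\mathbb R^n,\qquad b\in B_m(z).
$$

Let $\mathcal K_m$ be the convex hull of these atoms. The algorithm works in the space

$$
\mathcal S=\Big\{\xi=(z_m,b_m,t_m)_{m=1}^M:\ \sum_mb_m=0\Big\}.
$$

It keeps each $(1,\xi_m)$ very close to $\mathcal K_m$ and drives down

$$
G(\xi)=\sum_mt_m+\tfrac12Q_0(\xi),\qquad Q_0(\xi)=W(z)+Z_0(b).
$$

Here $Z_0$ is a fast linear operator with $(1+\delta)^{-1}W^\dagger\preceq Z_0\preceq W^\dagger$. A small value of $G$ certifies that $z$ is close to $z^*$ (Lemma 2).

### 4.2 Local method via frames

We have no membership or separation oracle for $\mathcal K_m$. For each client we keep a small inner description of it instead.

**Definition 1.** A *frame* consists of $2n$ vectors $P_i^\pm\in\mathbb R^n$ such that:

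- the *center* $s=\sum_i(P_i^++P_i^-)$ has first coordinate $1$;
- the matrix $A$ with columns $P_i^+-P_i^-$ is invertible.

Put $p_i^\pm=A^{-1}P_i^\pm$ and

$$
\psi=-\ln|\det A|,\qquad \|h\|_A=\|A^{-1}h\|,\qquad \varphi(h)=\sum_i(p_i^++p_i^-)_i\,(A^{-1}h)_i .
$$

The frame is *balanced* if $\|p_i^+\|_\infty+\|p_i^-\|_\infty\le3$ for all $i$.

We use three operations. Within one operation or rule, $A$ always means the matrix before it starts.

- To *move by $h$*, multiply each $P_i^\pm$ by $1\pm(A^{-1}h)_i$. The center becomes $s+h$.
- To *file* a vector $P$, find a coordinate $j$ of $A^{-1}P$ of largest absolute value. Add $P$ to $P_j^+$ or $P_j^-$, according to the sign of that coordinate.
- To *insert* a point $a$, put $\beta=1/(64n^2\|A^{-1}a\|_\infty)$, move by $-\beta a$, and file $\beta a$. The center is unchanged.

Below, $e_1,\dots,e_n$ is the standard basis and $\nu>0$ is the current accuracy parameter.

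> **Algorithm 1: Repair of a frame.** Apply the first applicable rule, and repeat until none applies.
>
> 1. **Transfer.** If the frame is not balanced, choose $i$ and a sign $\sigma$ with $\|p_i^\sigma\|_\infty-\sigma(p_i^\sigma)_i>1$. Set $P_i^\sigma$ to zero and file its old value.
> 2. **Thicken.** If $\delta\|A^{-1}e_i\|_\infty\ge21n^2$ for some $i\ge2$, insert $s\pm\delta e_i$, choosing the sign so that $\pm\varphi(e_i)\le0$.
> 3. **Query.** Let $\mathcal X$ be the ellipsoid of all $(c,\alpha,\pi)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$ such that
> $$\big|\nu^{-1}\langle(c,\alpha,\pi,1),h\rangle-\varphi(h)\big|\le\frac{\|h\|_A}{2\sqrt n}\quad\text{for all }h\in\mathbb R^n.$$
> If $\mathcal X\neq\emptyset$, minimize $c-\langle\alpha,\pi\rangle$ over $\mathcal X$ with additive error $\nu$. If the value found is negative, call the proximal oracle at $v=-\alpha-\pi$ with error $\delta^3$. With its answer $z$, insert $a(z,v-z)$.

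To *refresh* client $m$ is to move its frame to the center $(1,\xi_m)$ and then repair it. Between refreshes, the client is represented by the quadratic function

$$
\hat\psi_m(\xi_m)=\psi_m-\varphi_m(h)+9n\|h\|_{A_m}^2,\qquad h=(1,\xi_m)-s_m .
$$

### 4.3 Global method via a chain of preconditioners

Let $k=2^{\lceil\sqrt{\log M\log(d\log M)}\rceil}$ and $M_\ell=M/k^\ell$. Lemma 5 constructs quadratic forms $Q_0\preceq Q_1\preceq\dots\preceq Q_J$. The last form lives on a tree. The difference $D_\ell=Q_{\ell+1}-Q_\ell$ involves only a set $V_\ell$ of at most $M_\ell$ vertices.

The algorithm keeps an *anchor* $\xi^\ell$ for each level and decreases

$$
\Phi=\frac{G(\xi)}\nu+\sum_m\hat\psi_m(\xi_m)+\frac1{2\nu}\sum_{\ell<J}D_\ell(\xi-\xi^\ell). \tag{3}
$$

The Hessian of $\Phi$ in $\xi$ has tree structure. Appendix B.4 uses this to find and apply descent steps at small amortized cost. The threshold $\theta$ is defined in (6).

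> **Algorithm 2: Coordinator.**
>
> **Initialization.** For each original client, call the oracle at $v=0$ to get $z_m$, and put $b_m=-z_m$. Give the auxiliary client $z_m=0$ and the value $b_m$ that makes $\sum_mb_m=0$. Put $(1,\xi_m)=a=a(z_m,b_m)$, with the frame
> $$P_1^+=a/2,\qquad P_1^-=0,\qquad P_i^\pm=\frac{a\pm\delta e_i}{4(n-1)}\quad(i\ge2).$$
> Set $\nu=\max\{1,G(\xi)\}$.
>
> 1. Start a phase: set all anchors to $\xi$ and refresh all clients.
> 2. Take tree steps while one is available.
> 3. For $\ell=J-1,\dots,0$: if $D_\ell(\xi-\xi^\ell)>\nu\theta^2M_\ell$, set $\xi^\ell=\xi$, refresh the clients in $V_\ell$, and go to line 2.
> 4. If $11n^2M\nu\le\varepsilon/(16U)$, return $z$. Otherwise halve $\nu$ and go to line 1.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-1/M$, Algorithm 2 finds an $\varepsilon$-solution of (2) using*

$$
O(Md^4\log R)\ \text{ proximal calls in total, and}
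$$

$$
N\cdot\exp\!\Big(O\big(\sqrt{\log M\,\log(d\log M)}\big)\Big)\cdot\mathrm{poly}(d,\log R)\ \text{ operations.} \tag{4}
$$

The bound (4) is $N^{1+o(1)}$ whenever $d$ and $\log R$ are $N^{o(1)}$.

**Corollary 1.** *Let $W^x=W^y=W$, with weights in $[1/U,U]$. The bound (4), now including all local work, holds for each of the following tasks.*

1. *Finding an $\varepsilon$-solution of (1) from a gradient oracle, for $L$-smooth $f_m$ with $L\le U$, under Assumptions 1 and 2.*
2. *Finding a point with $\mathrm{Gap}\le\varepsilon$ when the $f_m$ are matrix games on simplices with entries bounded by $U$.*

**Theorem 3.** *Let $W^x,W^y$ be Laplacians with weights in $[1/U,U]$ and $\varkappa^{-1}W^x\preceq W^y\preceq\varkappa W^x$. Then Theorem 2 and Corollary 1 hold for the two-network problem, with (4) multiplied by $\varkappa^2$. The bound on proximal calls is unchanged.*

The proofs are in Appendix B.

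## 5 Conclusions and Future work

With small local games and a common network, a personalized min-max problem costs about as much as reading the network. This remains true when the two players' networks differ by a factor $N^{o(1)}$. When they may differ by $\mathrm{poly}(N/\varepsilon)$, the problem contains linear programming.

Our results are theoretical. We have not analyzed finite precision, and the polynomial in $d$ is large. The algorithm is also sequential. It remains open whether the same work bound is possible with small parallel depth, and whether the $N^{o(1)}$ factor can be made polylogarithmic.

## References

1. E. Borodich, A. Beznosikov, A. Sadiev, V. Sushko, N. Savelyev, M. Takáč, A. Gasnikov. Decentralized personalized federated learning for min-max problems. arXiv:2106.07289.
2. F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. arXiv:2010.02372.
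3. A. Sadiev et al. Decentralized personalized federated learning: lower bounds and optimal algorithm for all personalization modes. arXiv:2107.07190.
4. D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.
5. D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl., 2014.
6. R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016.
7. L. Chen, R. Peng, D. Wang. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629.
8. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
9. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
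10. A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
11. M. Ding, R. Kyng, P. Zhang. Two-commodity flow is as hard as linear programming. ICALP 2022.
12. S. Fitzpatrick. Representing monotone operators by convex functions. Proc. Centre Math. Anal. ANU, 1988.
13. R. Burachik, C. Sagastizábal, B. Svaiter. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In *Reformulation*, Kluwer, 1999.
14. A. Madry. Fast approximation algorithms for cut-based problems in undirected graphs. FOCS 2010.
15. S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. STOC 2021.
16. M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.
17. D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
18. I. Abraham, O. Neiman. Using petal-decompositions to build a low stretch spanning tree. STOC 2012.
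19. R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians. FOCS 2016.
20. Y. Ye. On affine scaling algorithms for nonconvex quadratic programming. Math. Program., 1992.
21. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC 2004.

## Appendix A. Lower bounds

**Proof of Theorem 1.** Create a client for each nonzero $a_{ij}$, with

$$
f_{ij}(x,y)=y\,(a_{ij}x-c_i/n_i),\qquad x,y\in[0,1],
$$

where $n_i$ is the number of nonzeros in row $i$. This is a $2\times2$ game, with each mixed strategy written as one probability. It is $1$-Lipschitz in $x$ and $2$-Lipschitz in $y$.

Join the clients of each column by a path, and do the same for each row. In $W^x$, column edges have weight $\Gamma$ and row edges have weight $1/\Gamma$. In $W^y$ the weights are exchanged. There are at most $S$ edges of each kind.

Let $\bar X$ copy the first value in each column to that whole column. Define $\bar Y$ from the rows in the same way. Replacing $X$ by $\bar X$ changes $\sum f_{ij}$ by at most

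$$
S\sum_{\text{column edges}}|\Delta x|\le\frac\Gamma2\sum_{\text{column edges}}(\Delta x)^2+\frac{S^3}{2\Gamma}.
$$

Similarly, replacing $Y$ by $\bar Y$ changes it by at most $\frac\Gamma2\sum_{\text{row edges}}(\Delta y)^2+2S^3/\Gamma$. The light edges contribute at most $S/(2\Gamma)$ to either penalty.

For column-constant $X$, the maximum of $\sum f_{ij}$ over row-constant $Y$ is $\omega(X)$. Hence $P(X)=\max_YF(X,Y)$ satisfies

$$
P(X)\ge\omega(\bar X)-S^3/\Gamma,\qquad P(\bar X)\le\omega(\bar X)+3S^3/\Gamma .
$$

Since $P(X)-\min P\le\mathrm{Gap}(X,Y)$, we get $\omega(\bar X)\le\min\omega+\varepsilon/2+4S^3/\Gamma=\min\omega+\varepsilon$. ∎

## Appendix B. Proofs of convergence theorems

Put $\Lambda=\ln(1/\delta)=O(\log R)$. In B.1–B.5, exponents in $R^{\pm O(1)}$ do not depend on $C_0$. A direction $h_m\in\mathbb R^{n-1}$ is identified with $(0,h_m)\in\mathbb R^n$.

We use four published results. In the first three, $W'$ is the Laplacian of a connected graph on at most $M'\le M$ vertices. These three algorithms take time linear in its number of edges, up to a factor $\mathrm{poly}(\Lambda)$, and fail with probability at most $M^{-3}$.

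- **(F1)** One can find a Laplacian $\tilde W$ with $O(M'\log M)$ edges and $W'\preceq\tilde W\preceq2W'$ [17].
- **(F2)** One can find a spanning tree of average stretch $\log^{O(1)}M$ [18]. The stretch of a weighted pair of vertices is its weight times the resistance of the tree path between them.
- **(F3)** One can build and apply a symmetric linear operator $Z$ with $(1+\delta)^{-1}W'^\dagger\preceq Z\preceq W'^\dagger$. It consists of $O(\Lambda)$ Richardson iterations preconditioned by the factorization of [19].
- **(F4)** A quadratic function, convex or not, can be minimized over an ellipsoid in $\mathbb R^n$ with additive error $\nu$. The time is polynomial in $n$ and $\log(2+V/\nu)$, where $V$ bounds the absolute value of the function on the ellipsoid [20].

Let $b^*=-Wz^*$. The resolvent of $B_m$ is nonexpansive and maps $z_m^*+b_m^*$ to $z_m^*$. Its value at $v$ therefore has norm at most $\|v\|+R^{O(1)}$. In particular, the initial point has norm $R^{O(1)}$, and $R^{-O(1)}\le\nu\le R^{O(1)}$ throughout.

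### B.1 Frames

Call a frame of client $m$ *faithful* if each of its vectors is a nonnegative multiple of a point that has first coordinate $1$, norm at most $\delta^{-3}$, and distance at most $\sqrt\delta$ from $\mathcal K_m$. The multipliers sum to $1$. So the center of a faithful frame is within $\sqrt\delta$ of $\mathcal K_m$, and $\psi\ge-3n\Lambda$ by Hadamard's inequality.

**Lemma 1.**

*(a) Moving a balanced frame by $h$, where $\|h\|_A\le1/(6\sqrt n)$, gives $\psi^{\rm new}\le\psi-\varphi(h)+9n\|h\|_A^2$.*

*(b) Every rule of Algorithm 1 keeps the center and lowers $\psi$ by at least $1/(256n^2)$.*

*(c) A repaired frame is balanced, and every $(c,\alpha,\pi)\in\mathcal X$ satisfies*
$$c\ge\langle\alpha,\pi\rangle-\nu,\qquad\langle(c,\alpha,\pi,1),s\rangle\le10n^2\nu .$$

*(d) Suppose all refreshes use moves as in (a). While the number of insertions is at most $\delta^{-1/2}-2$, all frames are faithful, and one pass through the rules costs $\mathrm{poly}(n,\Lambda)$.*

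*Proof.* If $\|E\|_F\le\frac12$, the series for the logarithm and the bound $|\mathrm{tr}E^j|\le\|E\|_F^j$ for $j\ge2$ give
$$\ln|\det(I+E)|\ge\mathrm{tr}E-\|E\|_F^2.$$
In a balanced frame,
$$\|A^{-1}s\|_\infty\le3n,\qquad|\varphi(h)|\le3n\|A^{-1}h\|_\infty,\qquad\varphi(s)\le9n^2 .$$

(a) The move replaces $A$ by $A(I+E)$, where column $i$ of $E$ is $(A^{-1}h)_i(p_i^++p_i^-)$. Thus $\mathrm{tr}E=\varphi(h)$ and $\|E\|_F\le3\sqrt n\|h\|_A$.

(b) Since $p_i^+-p_i^-=e_i$, the two numbers $\|p_i^\sigma\|_\infty-\sigma(p_i^\sigma)_i$ sum to $\|p_i^+\|_\infty+\|p_i^-\|_\infty-1$. If balance fails at $i$, one of them exceeds $1$. The transfer is a rank-one update that multiplies $\det A$ by one plus this number, hence by more than $2$.

Next, suppose we insert a point $a$ with

$$
\varphi(a)\le\tfrac12\|A^{-1}a\|_\infty . \tag{5}
$$

Put $\rho=1/(64n^2)$. The new matrix is $A(I+E)$, where
$$\mathrm{tr}E=\rho-\beta\varphi(a)\ge\rho/2,\qquad\|E\|_F\le3n\rho+\sqrt n\rho\le4n\rho .$$
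So $\psi$ falls by at least $\rho/2-16n^2\rho^2=1/(256n^2)$.

It remains to check (5). In rule 2, $\varphi(a)\le9n^2$ and $\|A^{-1}a\|_\infty\ge21n^2-3n\ge18n^2$. In rule 3, $b=v-z$ satisfies $b+\alpha=-(z+\pi)$, whatever the oracle's error. Therefore

$$
\langle(c,\alpha,\pi,1),a(z,b)\rangle=c-\langle\alpha,\pi\rangle-\|z+\pi\|^2<0 .
$$

By the definition of $\mathcal X$, $\varphi(a)\le\|a\|_A/(2\sqrt n)\le\frac12\|A^{-1}a\|_\infty$.

(c) The frame is balanced because rule 1 does not apply. The first inequality holds because rule 3 does not apply. The second follows from $\varphi(s)+\|s\|_A/(2\sqrt n)\le9n^2+3n/2$.

(d) When rule 3 is examined, $\|A^{-1}e_i\|_\infty<21n^2/\delta$ for all $i\ge2$. Hence $\|\alpha\|,\|\pi\|\le R^{O(1)}/\delta$ on $\mathcal X$. For large $C_0$, the point inserted by rule 3 has norm at most $\delta^{-3}/2$ and is within $\delta$ of an atom.

The initial points are within $2\delta$ of an atom. Moves and filings form nonnegative combinations, which preserve both the norm bound and the distance bound. A thickening increases each bound by at most $\delta$. This proves faithfulness.

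Finally, $e_1=s-\sum_{i\ge2}s_ie_i$ gives $\|A^{-1}e_1\|\le\delta^{-O(1)}$. So (F4) applies with $V=\delta^{-O(1)}$. ∎

### B.2 Certificates

**Lemma 2.** *Let $\xi\in\mathcal S$, and let $(1,\hat\xi_m)\in\mathcal K_m$ satisfy $\|\hat\xi_m-\xi_m\|\le\sqrt\delta$ for all $m$. Then*
$$\mu\|\hat z-z^*\|^2\le G(\xi)+R^{O(1)}\sqrt\delta.$$

*Proof.* Every atom of client $m$ satisfies $\mu\|z-z_m^*\|^2\le\langle z-z_m^*,b-b_m^*\rangle$. Average over the atoms that form $\hat\xi_m$, and sum over $m$:

$$
\mu\|\hat z-z^*\|^2\le\sum_m\hat t_m+\langle\hat z,Wz^*\rangle-\langle z^*,\hat b\rangle-W(z^*).
$$

Removing the hats on the right costs at most $R^{O(1)}\sqrt\delta$. Now use
$$\langle z,Wz^*\rangle\le\tfrac12W(z)+\tfrac12W(z^*),\qquad-\langle z^*,b\rangle\le\tfrac12Z_0(b)+\tfrac{1+\delta}2W(z^*).$$
The second inequality holds because $\sum_mb_m=0$ and $W^\dagger\preceq(1+\delta)Z_0$. ∎

The next lemma shows that the test in rule 3 is enough to certify global progress, although the sets $\mathcal K_m$ remain unknown.

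**Lemma 3.** *Suppose all frames are repaired, $\|(1,\xi_m)-s_m\|_{A_m}\le1$ for all $m$, and every $h\in\mathcal S$ satisfies*

$$
\Big|\frac{\langle\nabla G(\xi),h\rangle}\nu-\sum_m\varphi_m(h_m)\Big|\le\sum_m\frac{\|h_m\|_{A_m}}{2\sqrt n}+\sqrt{\frac{MQ_0(h)}\nu}.
$$

*Then $G(\xi)\le11n^2M\nu$.*

*Proof.* By the Hahn–Banach theorem, a functional bounded by a sum of seminorms is a sum of functionals, each bounded by one of the seminorms. We obtain functionals $\varphi_m'$ on $\mathbb R^n$ with $|\varphi_m'-\varphi_m|\le\|\cdot\|_{A_m}/(2\sqrt n)$, and $r\in\mathcal S$ with $Q_0(r)\le M\nu$, such that

$$
\nu\sum_m\varphi_m'(h_m)=\langle\nabla G(\xi),h\rangle+Q_0(r,h)=\sum_mt_m(h)+Q_0(\xi+r,h)\qquad(h\in\mathcal S).
$$

Write $\xi+r=(z',b',t')$ and compare coefficients. We get $\nu\varphi_m'=(c_m,\alpha_m,\pi_m,1)$, where $\alpha=Wz'$ and all rows of $\pi-Z_0b'$ are equal. In particular, $(c_m,\alpha_m,\pi_m)\in\mathcal X_m$.

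The rows of $\alpha$ sum to zero, and $Z_0\preceq W^\dagger$ implies $Z_0WZ_0\preceq Z_0$. Lemma 1(c) therefore gives

$$
\sum_mc_m\ge\langle Wz',Z_0b'\rangle-M\nu\ge-\tfrac12Q_0(\xi+r)-M\nu .
$$

Taking $h=\xi$ in the identity above,

$$
\nu\sum_m\varphi_m'(1,\xi_m)=\sum_mc_m+\sum_mt_m+Q_0(\xi+r,\xi)\ \ge\ G(\xi)-\tfrac12Q_0(r)-M\nu .
$$

For the other direction, $|\varphi_m'|\le(3\sqrt n+1)\|\cdot\|_{A_m}$. With Lemma 1(c), this gives $\varphi_m'(1,\xi_m)\le10n^2+3\sqrt n+1$. Hence $G(\xi)\le(10n^2+3\sqrt n+\frac52)M\nu$, which is at most $11n^2M\nu$ since $n\ge4$. ∎

### B.3 The chain of preconditioners

We identify a weighted graph with its Laplacian. The next lemma is the spectral $j$-tree construction of [7]. We include a proof for our range of weights.

**Lemma 4.** *There is $K=k\log^{O(1)}M$, with $K\ge k$, such that the following holds. Given a connected graph $W'$ on at most $M'\le M$ vertices, one can find in nearly linear time:*

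- *a vertex set $V'$ with $|V'|\le\max\{1,M'/k\}$;*
- *a weighted spanning forest $\mathcal F$ with exactly one vertex of $V'$ in each component;*
- *a connected graph $W''$ on $V'$ with $O(M'\log M)$ edges;*

*such that $W'\preceq\mathcal F+W''\preceq KW'$.*

*Proof.* Take $\tilde W$ from (F1). By (F2), it has a spanning tree $T$ of total stretch at most $S_0=M'\log^{O(1)}M$, where we take $S_0\ge M'$. Put $s=4kS_0/M'$. By Cauchy–Schwarz, weighted pairs of total stretch at most $s$ in a tree have Laplacian at most $s$ times that of the tree.

Give each vertex the total stretch of its incident edges as its weight, and root $T$. Working upwards, mark a vertex when its component in the unmarked part of its subtree weighs more than $s$. At most $2S_0/s$ vertices are marked. Add the root and close under lowest common ancestors to obtain $V'$. Then $|V'|\le\max\{1,4S_0/s\}$. Each component of $T-V'$ weighs at most $s$ and has at most two neighbors in $V'$. Call such a component, together with its attaching edges, a *piece*.

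Suppose the tree path of an edge $uv$ of $\tilde W$ meets $V'$, first at $u'$ and last at $v'$. Split the edge into pairs $uu'$, $u'v'$, $v'v$ of the same weight. Let $W_{\rm mid}$ collect the middle pairs. Let $W_{\rm loc}$ collect the other pairs and the unsplit edges. Then
$$\tilde W\preceq3(W_{\rm loc}+W_{\rm mid}),\qquad W_{\rm mid}\preceq3(\tilde W+W_{\rm loc}).$$
Each nontrivial local pair lies in one piece, and the pairs of a piece have total stretch at most $s$. So $W_{\rm loc}\preceq sT$.

Consider a piece with two vertices of $V'$, and let $r$ be the resistance of the path between them. Delete the edge of this path that is crossed by the least total weight $w$ of local pairs. Then $wr\le s$. Join the two vertices by a new edge of resistance $r$. The total stretch in the piece grows by at most $2wr\le2s$.

The resulting tree $T'$ satisfies $T'\preceq2T$ and $W_{\rm loc}\preceq3sT'$. It consists of a forest rooted at $V'$ and edges inside $V'$. Finally,
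$$\tilde W\preceq9sT'+3W_{\rm mid}\preceq36s\tilde W,$$
so $K=72s$ works. ∎

Start from $W_0=W$ on the full vertex set $V_0$. Apply Lemma 4 with $M'=M_\ell$ to obtain $V_{\ell+1}$, $\mathcal F_\ell$ and $W_{\ell+1}$. Stop when $|V_J|=1$, which happens for some $J\le\lceil\log_kM\rceil$.

The union of the forests is a rooted tree $\mathcal T$. For $u\in V_\ell\setminus V_{\ell+1}$, let $\mathrm{pa}(u)$ be its parent and $w_u$ the weight of the edge to the parent. For every $u$, let $\sigma_u$ be the sum of $b$ over the subtree of $u$. Define

$$
q_u(\xi)=w_u\|z_u-z_{\mathrm{pa}(u)}\|^2+(2K)^{\ell+1}\|\sigma_u\|^2/w_u,\qquad q_{\rm root}=0 .
$$

For $u\in V_\ell$, put $b_u^\ell=\sigma_u-\sum_{v\in V_\ell:\,\mathrm{pa}(v)=u}\sigma_v$. Thus $b^0=b$, and $b^{\ell+1}$ sums $b^\ell$ over the components of $\mathcal F_\ell$. Let $Z_\ell$ be the operator from (F3) for $W_\ell$, and set

$$
Q_\ell(\xi)=W_\ell(z|_{V_\ell})+(2K)^\ell Z_\ell(b^\ell)+\sum_{u\notin V_\ell}q_u(\xi).
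$$

**Lemma 5.** *We have $Q_\ell\preceq Q_{\ell+1}\preceq4KQ_\ell$ and $Q_J=\sum_uq_u$. The form $D_\ell$ depends only on $(z_u,\sigma_u)_{u\in V_\ell}$. Its value and gradient in these variables cost $M_\ell(N/M)\,\mathrm{poly}(k,d,\Lambda)$.*

*Proof.* For the $z$ terms, the inequalities are Lemma 4. For the $b$ terms, put $\hat W=\mathcal F_\ell+W_{\ell+1}$. Inverting the inequalities of Lemma 4 gives $\hat W^\dagger\preceq W_\ell^\dagger\preceq K\hat W^\dagger$.

The forest edges are bridges of $\hat W$, so the flows on them are forced. By Thomson's principle,

$$
\hat W^\dagger(b^\ell)=\sum_{u\in V_\ell\setminus V_{\ell+1}}\|\sigma_u\|^2/w_u+W_{\ell+1}^\dagger(b^{\ell+1}).
$$

Since $\frac12W_j^\dagger\preceq Z_j\preceq W_j^\dagger$ for all $j$,

$$
Z_\ell(b^\ell)\le2K\Big(\sum_{u\in V_\ell\setminus V_{\ell+1}}\|\sigma_u\|^2/w_u+Z_{\ell+1}(b^{\ell+1})\Big)\le4KZ_\ell(b^\ell).
$$

Multiply by $(2K)^\ell$. The other claims follow from the definitions, because $W_\ell$ has $O(kM_\ell\log M)$ edges for $\ell\ge1$. ∎

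This is where the common network is used: one tree serves the potentials $z$ and the flows $b$ of both players. We set

$$
\theta=\frac1{2J\sqrt{k(4K/k)^J}},\qquad\text{so that}\qquad2\theta\sum_{\ell<J}\sqrt{M_\ell Q_{\ell+1}(h)}\le\sqrt{MQ_0(h)} . \tag{6}
$$

The inequality follows from $M_\ell Q_{\ell+1}\preceq Mk(4K/k)^{\ell+1}Q_0$.

### B.4 Tree steps

**Lemma 6.** *Let $\mathcal U$ be a subspace of a direct sum of at most $k$ Euclidean spaces, and let $\mathcal L:\mathcal U\to\mathbb R^p$ be linear. Put $\gamma=3p\sqrt{\ln k}$. In time polynomial in $k$, $p$ and the dimensions, one can find a subspace $E\subseteq\mathcal U$ of dimension at most $p$, with a Euclidean norm $|\cdot|_E$, such that:*

1. *$\sum_j|h_j|\le|h|_E$ for all $h\in E$;*
2. *every $h\in\mathcal U$ has some $h'\in E$ with $\mathcal Lh'=\mathcal Lh$ and $|h'|_E\le\gamma\sum_j|h_j|$.*

*Proof.* For weights $\omega_j>0$, let $|h|_\omega^2=\sum_j|h_j|^2/\omega_j$. Let $E$ be the $\omega$-orthogonal complement of $\ker\mathcal L$ in $\mathcal U$, with an $\omega$-orthonormal basis $(h^i)$. Start from $\omega_j=1/k$, and put $c=4p\ln k$. While some $|h^i_j|^2>c\omega_j^2$, double $\omega_j$ and recompute $E$ and its basis.

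A doubling requires $\omega_j<1/c$. So all weights stay at most $1$, and there are at most $k\log_2k$ doublings.

Consider the quadratic form $y\mapsto\min\{|h|_\omega^2:\mathcal Lh=y\}$ on the image of $\mathcal L$. A doubling does not increase it, and it lowers the value at $\mathcal Lh^i$ from $1$ to less than $1-c\omega_j/2$. By Hadamard's inequality, its log-determinant falls by at least $c\omega_j/2$. The form always remains at least $1/k$ times its initial value. So the total added weight is at most $2p\ln k/c$, and $\sum_j\omega_j\le2$.

Put $|\cdot|_E=\sqrt2\,|\cdot|_\omega$. Claim 1 is Cauchy–Schwarz. At termination, $|h_j'|\le\sqrt{pc}\,\omega_j|h'|_\omega$ for all $h'\in E$. If $h'$ is the $\omega$-orthogonal projection of $h$ onto $E$, then

$$
|h'|_\omega^2=\sum_j\frac{\langle h_j',h_j\rangle}{\omega_j}\le\sqrt{pc}\,|h'|_\omega\sum_j|h_j| .
$$

This proves claim 2, since $\sqrt{2pc}\le\gamma$. ∎

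**Coordinates.** Order the children of each vertex of $\mathcal T$. Form a binary tree $\mathcal B$ in which the children of $u$ are its first child $u'$ and its next sibling $u''$. Let $\tau_u$ be the sum of $b$ over the $\mathcal B$-subtree of $u$. Then
$$b_u=\tau_u-\tau_{u'}-\tau_{u''},\qquad\sigma_u=\tau_u-\tau_{u''},$$
where absent terms and $\tau_{\rm root}$ are zero. The variables $z,t$ and the non-root $\tau_u$ are free coordinates on $\mathcal S$.

The *bag* of $u$ consists of those free variables among $z_u,t_u,z_{\mathrm{pa}(u)},\tau_u,\tau_{u'},\tau_{u''}$ that exist. If we cut the edge of $\mathcal B$ above $u$, only $z_{\mathrm{pa}(u)}$ and $\tau_u$ occur in bags on both sides.

Let $\varrho$ be $M^{-2}$ times the smallest coefficient of $\|\sigma_v\|^2$ in $q_v$, over non-root $v$. On the bag of $u$ define

$$
|h|_u^2=18n\|h_u\|_{A_u}^2+\big(q_u(h)+\varrho\|\tau_u(h)\|^2\big)/\nu .
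$$

This is a norm, because its vanishing forces every variable of the bag to vanish. Since $\|\tau_u\|\le\sum_v\|\sigma_v\|$,

$$
\mathcal N(h):=\sum_u|h|_u\le\sqrt{18n}\sum_u\|h_u\|_{A_u}+2\sum_u\sqrt{q_u(h)/\nu}. \tag{7}
$$

By Lemma 5, $\Phi=\text{const}+\sum_u\Phi_u$, where $\Phi_u$ is a convex quadratic function of the bag of $u$ with Hessian at most $|\cdot|_u^2$. Changing the anchor $\xi^\ell$ changes only the constant and the linear parts of $\Phi_u$ for $u\in V_\ell$.

Each $u$ stores the values of its bag at its last refresh. Let $g_u$ be the gradient of $\Phi_u$ at these stored values, and let $g=\sum_ug_u$.

**Clusters.** Split $\mathcal B$ recursively, each time at an edge that leaves a constant fraction of the vertices on each side. Keep every $(\log_2k)$-th level and the single vertices. This gives a hierarchy of clusters of height $H=O(1+\log_kM)$, in which each cluster has at most $k$ children.

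Only $O(\log M)$ edges of $\mathcal B$ leave a cluster. So a cluster shares $O(d\log M)$ scalar variables with outside bags. The *port* of an assignment $h$ to the variables of a cluster $C$ consists of these shared values and the number $\sum_{u\in C}\langle g_u,h\rangle$. Ports have dimension at most $p=O(d\log M)$.

For a single vertex $u$, let $E_u$ be the whole space of its bag, with norm $|\cdot|_u$. For a larger cluster $C$, let $\mathcal U$ consist of the tuples from its children's spaces that agree on shared variables. Apply Lemma 6 to the port map on $\mathcal U$ to obtain $(E_C,|\cdot|_C)$. We store a basis of $E_C$ in terms of the children's bases, together with its ports.

By induction on the height:

- every $h\in E_C$ satisfies $\sum_{u\in C}|h|_u\le|h|_C$;
- every assignment $h$ on $C$ has the same port as some $h'\in E_C$ with $|h'|_C\le\gamma^{\mathrm{height}(C)}\sum_{u\in C}|h|_u$.

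For the second statement, replace $h$ in each child by induction. The replacements keep the children's ports, so they form an element of $\mathcal U$ with the port of $h$. Then apply Lemma 6.

At the top cluster the port is just $\langle g,h\rangle$, so its space has dimension at most one. Set

$$
\kappa=\frac\theta{40n\gamma^H},\qquad\eta=\frac\kappa{H+2}.
$$

A *tree step* is available if a unit vector $h$ of the top space has $\langle g,h\rangle\le-2\kappa$. The step adds $\eta h$ to $\xi$.

**Lazy updates.** Every cluster holds a pending vector $\Delta_C\in E_C$. The current bag of $u$ equals its stored value plus the restrictions of $\Delta_C$ over all $C\ni u$. A step adds $\eta h$ to the top pending vector. To *push* $C$ is to add the restrictions of $\Delta_C$ to the pending vectors of its children and set $\Delta_C=0$.

To refresh $u$, push its ancestors from the top down and absorb $\Delta_u$ into the stored bag. Then move and repair the frame, recompute $g_u$, and rebuild the spaces of the ancestors. These ancestors have no pending vectors, so the representation remains valid.

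After a step or a refresh, we restore $|\Delta_C|_C\le\eta$ for all $C$. A violating cluster is pushed, or refreshed if it is a single vertex.

**Lemma 7.**

*(a) At all times, $\|(1,\xi_u)-s_u\|_{A_u}\le\kappa/\sqrt{18n}$. Refreshes do not increase $\Phi$.*

*(b) Each step lowers $\Phi$ by at least $\eta^2$.*

*(c) If no step is available, then $|\langle\nabla\Phi(\xi),h\rangle|\le3\kappa\gamma^H\mathcal N(h)$ for all $h\in\mathcal S$.*

*(d) Apart from repairs, a step, a refresh or the reading of a bag has amortized cost $\mathrm{poly}(k,d,\log M)$.*

*Proof.* Before a step, each bag is within $(H+1)\eta$ of its stored value in the norm $|\cdot|_u$. During and after the step, it is within $(H+2)\eta=\kappa$. Pushes do not change $\xi$. This gives the bound in (a), and Lemma 1(a,b) gives the rest of (a).

The same bound shows that $|\langle\nabla\Phi-g,h\rangle|\le\kappa\mathcal N(h)$ throughout. Along a step, the derivative of $\Phi$ is therefore at most $-\kappa$, which proves (b). If no step is available, the second cluster property gives $|\langle g,h\rangle|\le2\kappa\gamma^H\mathcal N(h)$, which proves (c).

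For (d), consider $\sum_C(\mathrm{height}(C)+1)|\Delta_C|_C$. A step raises this sum by at most $(H+1)\eta$. By claim 1 of Lemma 6, a push of $C$ lowers it by at least $|\Delta_C|_C$. A refresh of $u$ lowers it by at least the old value of $|\Delta_u|_u$. So each step pays for at most $H+1$ pushes or refreshes caused by violations. Each operation touches $O(kH)$ spaces of dimension $O(p)$. ∎

### B.5 Proof of Theorem 2

All calls to (F1)–(F3) succeed with probability at least $1-1/M$. We assume that they do. The rest of the algorithm is deterministic.

**End of a phase.** Suppose the algorithm reaches line 4. Differentiating (3) gives

$$
\frac{\langle\nabla G,h\rangle}\nu-\sum_u\varphi_u(h_u)=\langle\nabla\Phi,h\rangle-18n\sum_u\big\langle A_u^{-1}((1,\xi_u)-s_u),A_u^{-1}h_u\big\rangle-\frac1\nu\sum_\ell D_\ell(\xi-\xi^\ell,h).
$$

By Lemma 7(a,c), the first two terms on the right have total absolute value at most $4\kappa\gamma^H\mathcal N(h)$. By (7) and the choice of $\kappa$, this is at most

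$$
\sum_u\frac{\|h_u\|_{A_u}}{2\sqrt n}+\theta\sum_u\sqrt{q_u(h)/\nu}.
$$

Cauchy–Schwarz gives $\sum_{u\in V_\ell\setminus V_{\ell+1}}\sqrt{q_u(h)}\le\sqrt{M_\ell Q_{\ell+1}(h)}$. No anchor was reset in the last scan, and $0\preceq D_\ell\preceq Q_{\ell+1}$. Hence
$$|D_\ell(\xi-\xi^\ell,h)|/\nu\le\theta\sqrt{M_\ell Q_{\ell+1}(h)/\nu}.$$
By (6), the hypotheses of Lemma 3 hold. Every phase therefore ends with

$$
G(\xi)\le11n^2M\nu . \tag{8}
$$

**Total decrease of $\Phi$.** Consider the run while the number of insertions is at most $\delta^{-1/2}-2$. All frames are faithful, and they would remain so if moved to the current point. Thus $\hat\psi_m\ge-3n\Lambda$ by Lemma 1(a). Also $G\ge-R^{O(1)}\sqrt\delta\ge-\nu$ by Lemma 2. So $\Phi\ge-1-3nM\Lambda$.

Initially $|\det A_m|=\frac12\big(\delta/(2n-2)\big)^{n-1}$, so $\Phi\le1+2nM\Lambda$. The potential can increase only between phases. By (8), halving $\nu$ and resetting the anchors raises it by at most $11n^2M$. There are $O(\log R)$ phases. So all decreases of $\Phi$ add up to $O(n^2M\Lambda)$.

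By Lemma 1(b), the rules of Algorithm 1 are applied $O(n^4M\Lambda)$ times. For large $C_0$ this is less than $\delta^{-1/2}-3$, so the limit on insertions is never reached. Apart from the initial calls, every oracle call leads to an insertion. This proves the bound on proximal calls.

**Running time.** By Lemma 7(b), there are $O(n^2M\Lambda/\eta^2)$ steps.

Consider a scan in line 3 that resets anchor $\ell$. It reads only the bags in $V_j$ for $j\ge\ell$, and $\sum_{j\ge\ell}M_j\le2M_\ell$. Anchor $j$ needs to be stored only on $V_j$. So the scan and its refreshes cost $M_\ell(N/M)\,\mathrm{poly}(k,d,\Lambda)$, while $\Phi$ falls by at least $\theta^2M_\ell/2$. Each phase has just one scan without a reset.

Each repair makes one pass through the rules per application, and one final pass. Including preprocessing and the start of each phase, the total cost is

$$
N\,\theta^{-2}\gamma^{2H}\,\mathrm{poly}(k,d,\Lambda). \tag{9}
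$$

Here $\theta^{-2}\gamma^{2H}\le k\,(d\log M)^{O(1+\log_kM)}$. Our choice of $k$ turns (9) into (4).

**Accuracy.** At termination, (8) gives $G\le\mu\varepsilon/16$. For large $C_0$, Lemma 2 gives $\|\hat z-z^*\|\le\sqrt\varepsilon/3$, and $\|z-\hat z\|\le\sqrt{M\delta}\le\sqrt\varepsilon/3$. The auxiliary client accounts for the remaining $\sqrt\varepsilon/3$. ∎

### B.6 Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** We use the following result of [10]. Let $\mathcal A$ be a bounded monotone operator on a convex body in $\mathbb R^d$ with a separation oracle. The ellipsoid method finds points $z^j$ in the body and convex weights $\lambda_j$ such that
$$\sum_j\lambda_j\langle\mathcal A(z^j),z^j-z\rangle\le\epsilon\quad\text{for all }z\text{ in the body}.$$
Its cost is polynomial in $d$ and in the logarithms of $1/\epsilon$, the bound on $\mathcal A$, the outer radius and the inverse inner radius.

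Apply this to $\mathcal A(z)=z-v+(\nabla_xf_m,-\nabla_yf_m)(z)$. In case 1, the body is a ball of radius $R^{O(1)}$ that contains the proximal point. In case 2, it is the product of the simplices, within its affine hull. Since $\mathcal A$ is $1$-strongly monotone, $\sum_j\lambda_jz^j$ is within $\sqrt\epsilon$ of the proximal point. A proximal call therefore costs $\mathrm{poly}(d,\Lambda)$, which proves case 1.

In case 2, first add $\frac\mu2(\|x_m\|^2-\|y_m\|^2)$ to $f_m$, with $\mu=\varepsilon/(2M)$. The regularized saddle point has gap at most $\mu M=\varepsilon/2$ in the original game. The gap is $R^{O(1)}$-Lipschitz on the product of the simplices. So it suffices to approximate the regularized saddle point within $R^{-O(1)}$ by Theorem 2, and then project onto the simplices. ∎

**Proof of Theorem 3.** Add the auxiliary edge to both networks. Let $W$ and $Z_0$ act blockwise, using $W^x$ on the $x$ coordinates and $W^y$ on the $y$ coordinates. Call the resulting form $\tilde Q_0$. Lemmas 1–3 hold for it with the same proofs.

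Build $Q_0,\dots,Q_J$ from $W^x$ alone. Then $\tilde Q_0\preceq2\varkappa Q_0\preceq4\varkappa^2\tilde Q_0$. Use the chain
$$\tilde Q_0\preceq2\varkappa Q_1\preceq\dots\preceq2\varkappa Q_J,$$
multiply each $q_u$ by $2\varkappa$, and divide $\theta$ by $2\varkappa$. Inequality (6) is preserved, and the differences of consecutive forms have the same supports and costs as before. The proof of Theorem 2 applies, and only the factor $\theta^{-2}$ in (9) changes. ∎

## Appendix C. Comparison with results on network optimization

The closest results are those of Chen, Peng and Wang [7] and Dong et al. [9]. Both concern minimization. The first eliminates vertices by manipulating explicit functions of one variable. The second obtains a nearly linear oracle count in polynomial time, using a separation oracle for each local convex set.

Problem (2) presents two further difficulties. First, its certificate constrains the potential $z_m$ and the net flow $b_m$ jointly at every vertex, so $W$ and $W^\dagger$ must be preconditioned together (Lemma 5). Second, the proximal oracle returns single atoms and does not separate points from $\mathcal K_m$. Rule 3 and Lemma 3 replace separation by a nonconvex quadratic test that does not involve $B_m$.

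Several ingredients come from earlier work.

- Lifting a monotone graph to the points $(z,b,\langle z,b\rangle)$ is related to Fitzpatrick's representation [12]. Averaging such points is the transportation formula of [13], and it also underlies the accuracy certificates of [10].
- Growing an inner approximation inside a potential-reduction method is an idea of [9]. Determinant doubling is used for barycentric spanners in [21].
- Taking almost linearly many cheap steps measured in an $\ell_1$ norm follows [8].
- The $j$-trees are due to Madry [14], and their spectral form is due to [7]. Recursive preconditioning follows [5].
- Lemma 6 is a variant of Lewis weights [16]. Implicit multiscale storage of an iterate on a tree appears in [15].
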